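\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Jseq}{J_{\mathrm{seq}}(\mu^*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Stability of Sequential Coordinate Ascent Variational Inference:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Pati (2026) gives a condition for local stability of sequential coordinate ascent variational inference in spike-and-slab regression. We show, by an example with three covariates, that the theorem is false as stated. We then give a short proof of a corrected version, whose hypothesis is weaker than the one the original estimates require and whose constant is best possible. The proof rests on one observation: after multiplication by a diagonal matrix, the linearized algorithm is a splitting of a symmetric matrix. We also recover the original statement for well-conditioned designs.
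\end{abstract}

\noindent\textbf{Keywords:} Gauss--Seidel; Householder--John theorem; local stability; regression; spike-and-slab; variational inference

\section{Introduction}

Coordinate ascent variational inference (CAVI) is a standard way to fit mean-field approximations in Bayesian variable selection \citep{CS12}. Convergence guarantees for CAVI are now available under bounds on a generalized correlation between blocks \citep{BPY25}, under log-concavity \citep{AL24}, and under transportation-information inequalities with weak interactions \citep{CCP26}. Those results concern exact updates of the variational factors. For spike-and-slab regression, \citet{Pati26} studies a sequential scheme that holds the inclusion probabilities fixed during each sweep. His main result, Theorem~2, asserts that the Jacobian of a sweep at a fixed point has spectral radius below one whenever two quadratic form inequalities hold with a small enough parameter $\delta$. His argument, the only one we know of, writes each eigenvalue as a ratio of complex quadratic forms and bounds the cross terms using two auxiliary lemmas.

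In this article we look for a simpler argument. The statement as printed admits no proof, because it has a counterexample (\S\ref{sec:ex}), and we prove the following in its place. Theorem~\ref{thm:main} gives the same conclusion under a corrected bound on $\delta$. It covers the whole range of $\delta$ in which the original estimates close, and it drops both the restriction $\delta<1/2$ and one of the two quadratic form inequalities. Its proof uses only real vectors and a single estimate. Two further results, neither needed for that proof, show how much of the original statement can be kept. Proposition~\ref{prop:sharp} shows that our constant cannot be improved. Theorem~\ref{thm:iff} retains the original constants and, in two settings, determines exactly when the conclusion holds.

The tool we use is classical. It is the energy identity behind the Householder--John theorem \citep{H58,J67}, which extends the Gauss--Seidel criteria of \citet{R49} and \citet{O54}; see also \citet{S52}. It is also well known that exact coordinate minimization linearizes to a splitting of the Hessian \citep{OR70}. The normalization of the Jacobian and the form of the hypotheses come from \citet{Pati26}. Our contribution is to put his scheme in a form to which the identity applies, and to notice that one inequality yields both of the positivity conditions it needs.

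\section{Sequential coordinate ascent in spike-and-slab regression}

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns $X_j$ and $\epsilon\sim N(0,I)$. Any other known noise variance reduces to this one by rescaling $X$ and $Y$. The $\beta_j$ have independent priors $(1-\pi_0)\delta_0+\pi_0N(0,\tau^{-1})$, with $\pi_0\in(0,1)$ and $\tau>0$. The variational factors are $(1-\alpha_j)\delta_0+\alpha_jN(\mu_j,a_j^{-1})$, where $a_j=\|X_j\|^2+\tau$ and $\alpha_j=\psi_j(\mu_j)$ is defined by
\begin{equation}\label{eq:psi}
\logit\alpha_j=\logit\pi_0+\tfrac12\log(\tau/a_j)+\tfrac12a_j\mu_j^2 .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho$ for the spectral radius, and $\prec,\preceq$ for the usual order on symmetric matrices.

\subsection{The update and its Jacobian}

Let $L^*$ be the strictly lower triangular part of $X^\T X$, and put $D=\diag(a_j)$ and $D_\alpha=\diag\{\psi_j(\mu_j)\}$. One sweep of the scheme in \citet{Pati26} maps $\mu$ to the solution $\mu^+$ of
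\begin{equation}\label{eq:sweep}
(D+L^*D_\alpha)\mu^++(L^*)^\T D_\alpha\mu=X^\T Y .
\end{equation}
Let $\mu^*$ be a fixed point, $\alpha_j^*=\psi_j(\mu_j^*)$, and $\Jseq$ the Jacobian of the sweep at $\mu^*$. Define
\begin{gather*}
P=\diag(\alpha_j^*),\qquad B=\diag(b_j),\qquad b_j=a_j(\mu_j^*)^2(1-\alpha_j^*)\ge0,\\
L=D^{-1/2}L^*D^{-1/2},\quad A=L+L^\T,\quad M=I+A,\quad Q=P^{-1}+A,\quad \gamma=\lambda_{\min}(Q).
\end{gather*}
Our $P$ and $L$ are his $D_{\alpha^*}$ and $L_1^*$. Since $M=D^{-1/2}(X^\T X+\tau I)D^{-1/2}\succ0$ and $P^{-1}\succ I$, we have $\gamma>0$.

By \eqref{eq:psi}, $\mu_j^*\psi_j'(\mu_j^*)=\alpha_j^*b_j$. Differentiating \eqref{eq:sweep} at $\mu^*$ therefore gives
\[
(D+L^*P)\Jseq=-(L^*)^\T P-\{L^*+(L^*)^\T\}BP .
\]
Conjugating by $PD^{1/2}$, we find that $\Jseq$ is similar to
\begin{equation}\label{eq:T}
T=-(P^{-1}+L)^{-1}(L^\T+AB)=I-(P^{-1}+L)^{-1}(Q+AB).
\end{equation}

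\subsection{The original stability condition}

Theorem~2 of \citet{Pati26} asserts that $\rho\{\Jseq\}<1$ under the following condition.

\begin{assumption}[\citealp{Pati26}]\label{ass:old}
There is $\delta\in(0,1/2)$ such that
\[
BM^2B\preceq\delta M,\qquad B^2\preceq\delta(P^{-1}-I),\qquad \delta\|L\|^2<\lambda_{\min}(M+P^{-1}).
\]
\end{assumption}

The original wording lets $\delta$ depend on the unit vector at which the forms are evaluated. By compactness of the unit sphere, the two wordings are equivalent.

\section{A counterexample}\label{sec:ex}

Take $n=p=3$, $\tau=1$ and $\logit\pi_0=\log90-0.72$. Choose $X$ and $Y$ with
\[
X^\T X=\begin{pmatrix}99&70&0\\70&99&70\\0&70&99\end{pmatrix},\qquad
X^\T Y=\begin{pmatrix}19.56\\27.12\\19.56\end{pmatrix}.
\]
This is possible because the eigenvalues $99$ and $99\pm70\sqrt2$ are positive. Here $a_j=100$. At $\mu^*=(0.12,0.12,0.12)^\T$, equation \eqref{eq:psi} gives $\alpha_j^*=0.9$, and substitution in \eqref{eq:sweep} shows that $\mu^*$ is a fixed point. We have $B=0.144\,I$, $P^{-1}-I=I/9$, $\|L\|=0.7$ and $M\preceq2I$. Assumption~\ref{ass:old} holds with $\delta=1/5$, since
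\begin{gather*}
BM^2B\preceq2(0.144)^2M\preceq\delta M,\qquad (0.144)^2=0.020736<\delta/9,\\
\delta\|L\|^2=0.098<1/9<\gamma<\lambda_{\min}(M+P^{-1}).
\end{gather*}
Whenever $P=\alpha I$ and $B=bI$, formula \eqref{eq:T} gives
\begin{equation}\label{eq:char}
\det(\lambda I-T)=\det\{\lambda I+\alpha(\lambda+b)L+\alpha(1+b)L^\T\}.
\end{equation}
In the example this polynomial is $\lambda\{\lambda^2-0.9081072\,(\lambda+0.144)\}$. It is negative at $\lambda=1$, so $\Jseq$ has a real eigenvalue greater than one, approximately $1.0345$.

The gap is in the last display of Appendix~A of \citet{Pati26}. With the bounds obtained there, that step requires $\delta+2(\delta\|L\|^2/\gamma)^{1/2}\le1$, that is,
\begin{equation}\label{eq:needed}
4\delta\|L\|^2\le(1-\delta)^2\gamma .
\end{equation}
Assumption~\ref{ass:old} does not imply this. Its matrix $M+P^{-1}$ may be a misprint for $Q=A+P^{-1}$, which is the matrix used in that proof. The example satisfies $\delta\|L\|^2<\gamma$, however, so it refutes that reading too.

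\section{Local stability analysis}\label{sec:main}

The matrix $Q+AB=P^{-1}+A(I+B)$ in \eqref{eq:T} need not be symmetric, but it becomes symmetric when multiplied on the left by $I+B$. Thus $T=I-K^{-1}H$, where
\[
K=(I+B)(P^{-1}+L),\qquad H=(I+B)(Q+AB)=(I+B)P^{-1}+(I+B)A(I+B).
\]
Expanding the products gives
\begin{equation}\label{eq:W}
W:=K+K^\T-H=(P^{-1}-LB-BL^\T)+(BP^{-1}-BAB).
\end{equation}
Put $E=I-T$, so that $H=KE=E^\T K^\T$. Then
\begin{equation}\label{eq:energy}
H-T^\T HT=E^\T H+HE-E^\T HE=E^\T WE .
\end{equation}
This is the Householder--John identity. It reduces stability to the positivity of $H$ and $W$, for which the following condition suffices.

\begin{assumption}\label{ass:new}
There is $\delta>0$ such that $B^2\preceq\delta(P^{-1}-I)$ and $4\delta\|L\|^2\le\gamma$.
\end{assumption}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
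Under Assumption~\ref{ass:new}, $\rho\{\Jseq\}<1$.
\end{theorem}

In particular, the iterates converge linearly to $\mu^*$ from every sufficiently close starting point.

\begin{remark}[Comparison with Assumption~\ref{ass:old}]
The bound $4\delta\|L\|^2\le\gamma$ is more restrictive than the printed bound on $\delta\|L\|^2$, but less restrictive than \eqref{eq:needed}. The conditions $\delta<1/2$ and $BM^2B\preceq\delta M$ are not needed. Taking the least admissible $\delta$ puts Assumption~\ref{ass:new} in the explicit form
\[
4\|L\|^2\max_j\big\{a_j^2(\mu_j^*)^4\alpha_j^*(1-\alpha_j^*)\big\}\le\gamma .
\]
\end{remark}

The factor $4$ cannot be lowered, even if all of Assumption~\ref{ass:old} is imposed as well.

\begin{proposition}\label{prop:sharp}
For every $c\in(0,4)$ there are $X,Y,\pi_0,\tau$ and a fixed point $\mu^*$ such that Assumption~\ref{ass:old} holds with $c\,\delta\|L\|^2<\gamma$, and yet $\rho\{\Jseq\}>1$.
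\end{proposition}

Up to diagonal scaling, $H$ is the Hessian at $\mu^*$ of the negative evidence lower bound (ELBO); see Appendix~\ref{app:aux}. In \S\ref{sec:ex} it is a positive multiple of $I+1.0296\,A$, which is indefinite, so that fixed point is a saddle. The next result gives two settings in which failure of $H\succ0$ is the only obstruction to the original claim. Setting (ii) is Assumption~\ref{ass:old} with the possible misprint corrected.

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass:old} hold, and suppose that either \textup{(i)} $\lambda_{\max}(M)\le2$, or \textup{(ii)} $\delta\|L\|^2<\gamma$. Then $\rho\{\Jseq\}<1$ if and only if $H\succ0$. Moreover, $H\succ0$ whenever $\lambda_{\min}(M)\ge1/8$.
\end{theorem}

\begin{remark}[Gaussian designs]
By Theorem~\ref{thm:iff}, the original statement is true as printed when the spectrum of $M$ lies in $[1/8,2]$. Let $X$ have independent $N(0,1)$ entries, with $p\le n/6$ and $\tau$ fixed. The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{DS01}. Apply this with $t=n^{1/4}$ to $X$ and to each of its columns. Since $1/8<(1\pm6^{-1/2})^2<2$, the spectral condition holds with probability tending to one as $n\to\infty$.
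\end{remark}

\section{Discussion}

The two positivity conditions have separate meanings. The condition $H\succ0$ says that $\mu^*$ is a nondegenerate local maximum of the ELBO. By \eqref{eq:energy}, the condition $W\succ0$ ensures that a sweep does not decrease the quadratic approximation of the ELBO, even though the inclusion probabilities lag behind the means. Assumption~\ref{ass:old} fails to ensure the first. The qualitative message of \citet{Pati26} about the sequential scheme survives: a fixed point is stable when the inclusion probabilities respond weakly enough to the means. All our results are local, and we have not considered the parallel scheme. Nor do we characterize stability under Assumption~\ref{ass:old} when Assumption~\ref{ass:new} and both conditions of Theorem~\ref{thm:iff} fail.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $z\in\mathbb R^p$ be a unit vector and $r=z^\T(P^{-1}-I)z$. The numbers $z^\T Qz=r+z^\T Mz$ and $z^\T P^{-1}z=r+1$ both exceed $r$. Both are also at least $\gamma$, the second because $P^{-1}$ is the diagonal of $Q$. Assumption~\ref{ass:new} gives $4\|L\|^2\|Bz\|^2\le\gamma r$, and hence
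\begin{equation}\label{eq:key}
2\|L\|\,\|Bz\|<\min\{z^\T Qz,\ z^\T P^{-1}z\}.
\end{equation}

As $\|A\|\le2\|L\|$, the first bound in \eqref{eq:key} gives $z^\T(Q+AB)z>0$. So every real eigenvalue of $Q+AB=(I+B)^{-1}H$ is positive. This matrix is similar to the symmetric matrix $(I+B)^{-1/2}H(I+B)^{-1/2}$, whence $H\succ0$.

The second bound gives $LB+BL^\T\prec P^{-1}$. At the coordinate vectors it gives $2\|L\|B\preceq P^{-1}$, so that $BAB\preceq2\|L\|B^2\preceq BP^{-1}$. By \eqref{eq:W}, $W\succ0$.

Since $E=K^{-1}H$ is invertible, \eqref{eq:energy} yields $T^\T HT\prec H$. Thus $T$ is a strict contraction in the norm $(z^\T Hz)^{1/2}$, and $\rho\{\Jseq\}=\rho(T)<1$. \qed

\section{Proof of Theorem~\ref{thm:iff}}

We first show that $W\succ0$. Put $\eta=\sqrt\delta$, $U=B/\eta=\diag(u_j)$ and $s_j=1/\alpha_j^*$. Assumption~\ref{ass:old} gives $UM^2U\preceq M$ and $s_j\ge1+u_j^2\ge2u_j$. The number $\theta=\lambda_{\max}(UMU)$ is an eigenvalue of $MU^2$. For a corresponding real unit eigenvector $v$,
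\[
\theta^2=\|MU(Uv)\|^2\le(Uv)^\T M(Uv)\le\theta .
\]
Hence $UMU\preceq I$. In particular $0\le u_j\le1$ and $UAU\preceq I-U^2$.

For $z\in\mathbb R^p$, $w=Uz$ and $t\in[0,1]$, the identity $2w^\T Lw=w^\T Aw$ gives
\begin{align}
z^\T(LB+BL^\T+BAB)z&=2\eta(z-tw)^\T Lw+\eta(t+\eta)\,w^\T Aw\nonumber\\
&\le\tfrac12\delta\|L\|^2\|z-tw\|^2+2\|w\|^2+\eta(t+\eta)\,w^\T Aw.\label{eq:shift}
\end{align}
By \eqref{eq:W}, it suffices to bound the right side by $\sum_jc_jz_j^2$ with every $c_j<s_j(1+b_j)$.

In case (i), take $t=1$. We have $A\preceq I$ and $\delta\|L\|^2<(M+P^{-1})_{jj}<2s_j$, so we may take
\begin{align*}
c_j&=\tfrac12\delta\|L\|^2(1-u_j)^2+2u_j^2+\eta(1+\eta)u_j^2\\
&<s_j(1-u_j)+2(1+\eta)u_j^2\le s_j(1-u_j)+(1+\eta)s_ju_j=s_j(1+b_j).
\end{align*}
Strictness comes from the first term if $u_j<1$, and from the last term if $u_j=1$.

In case (ii), take $t=1-\sqrt2\,\eta\in(0,1)$. Then $2\eta(t+\eta)\le(t+\sqrt2\,\eta)^2=1$, so the last term of \eqref{eq:shift} is at most $\frac12z^\T(I-U^2)z$. Also $\delta\|L\|^2<\gamma\le s_j$, and convexity in $u_j$ gives
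\[
0<(1-tu_j)^2\le1-u_j+(1-t)^2u_j\le1-u_j+2b_j .
\]
Since $1+3u_j^2\le(1+u_j^2)(1+u_j)\le s_j(1+u_j)$, we may take
\[
c_j=\tfrac12\delta\|L\|^2(1-tu_j)^2+\tfrac12(1+3u_j^2)<\tfrac12s_j(1-u_j+2b_j)+\tfrac12s_j(1+u_j)=s_j(1+b_j).
\]

Thus $W\succ0$ in both cases. If $H\succ0$, then $\rho(T)<1$ as in Appendix~\ref{app:main}. Conversely, if $\rho(T)<1$, then $E$ is invertible, and iterating \eqref{eq:energy} gives $H=\sum_{k\ge0}(ET^k)^\T W(ET^k)\succ0$.

Finally, $s_j-1-b_j\ge b_j^2/\delta-b_j\ge-\delta/4>-1/8$. Therefore
\[
(I+B)^{-1}H(I+B)^{-1}=M+\diag\Big(\frac{s_j-1-b_j}{1+b_j}\Big)\succ M-\tfrac18I,
\]
which proves the last assertion. \qed

\section{Complementary results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $\kappa>1$ with $c\kappa^2<4$, and $r>0$ with $\delta:=\kappa^2r<1/2$. Put $b=\kappa r$ and $\alpha=1/(1+r)$. Since $\alpha(1+b)>1$, we can take $n=p$ so large that $\omega=\cos\{\pi/(p+1)\}$ satisfies $\alpha(1+b)\omega>1$. Let $L$ have entries $1/2$ on the first subdiagonal and zeros elsewhere. Then $\|L\|=1/2$, the extreme eigenvalues of $A$ are $\pm\omega$, and $0\prec M\prec2I$.

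These values arise from a regression problem. Take $\tau=1$, $a>1/(1-\omega)$, and an invertible $X$ with $X^\T X=aM-I$. Choose equal $\mu_j^*$ with $a(\mu_j^*)^2(1-\alpha)=b$. Then choose $\pi_0$ so that \eqref{eq:psi} gives $\alpha_j^*=\alpha$, and $Y$ so that $\mu^*$ is a fixed point of \eqref{eq:sweep}.

Now $B^2=\delta rI=\delta(P^{-1}-I)$ and $BM^2B\preceq2r\delta M\preceq\delta M$. Also $\delta\|L\|^2<1<\lambda_{\min}(M+P^{-1})$, so Assumption~\ref{ass:old} holds, and $c\,\delta\|L\|^2<r<\gamma$. For $\lambda\ge1$, the tridiagonal matrix on the right of \eqref{eq:char} is diagonally similar to $\lambda I+\alpha\{(\lambda+b)(1+b)\}^{1/2}A$. It therefore has the eigenvalue $\lambda-\alpha\omega\{(\lambda+b)(1+b)\}^{1/2}$. This expression is negative at $\lambda=1$ and positive for large $\lambda$, so \eqref{eq:char} vanishes at some $\lambda>1$.
\end{proof}

The following identity is used only to interpret $H$. Viewing the negative ELBO as a penalized least squares criterion in the posterior means is a known device; see \citet{KWCS22}.

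\begin{proposition}
Let $F(\mu)$ be the negative ELBO with $\alpha_j=\psi_j(\mu_j)$. Then $\nabla F(\mu^*)=0$ and $\nabla^2F(\mu^*)=PD^{1/2}HD^{1/2}P$.
\end{proposition}

\begin{proof}
Write $m_j=\alpha_j\mu_j$ and $S=L^*+(L^*)^\T$, and let $\mathrm{kl}$ denote the Kullback--Leibler divergence between Bernoulli laws. Up to an additive constant,
\[
F=\tfrac12m^\T Sm-m^\T X^\T Y+\sum_j\big\{\tfrac12\alpha_ja_j\mu_j^2-\tfrac12\alpha_j\log(\tau/a_j)+\mathrm{kl}(\alpha_j,\pi_0)\big\}.
\]
By \eqref{eq:psi}, the $j$th summand has differential $a_j\mu_j^2\,d\alpha_j+a_j\alpha_j\mu_j\,d\mu_j=a_j\mu_j\,dm_j$. Hence $\nabla F=\diag(dm_j/d\mu_j)\,(D\mu+Sm-X^\T Y)$. At $\mu^*$ the first factor equals $P(I+B)$, and the second vanishes by \eqref{eq:sweep}. So $\nabla^2F(\mu^*)=P(I+B)\{D+SP(I+B)\}=PD^{1/2}HD^{1/2}P$.
\end{proof}

\end{document}
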